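\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Minimax Rates for Proximal Splitting of\\ Strongly Convex Sums under I.I.D.\ Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a sum of $m$ strongly convex functions whose arguments are tied by a known, indecomposable system of linear constraints with scalar coefficients. Finite-sum minimization is the basic example. Each step evaluates the proximal operator of one function. We determine the minimax error over all methods that sample these functions i.i.d., when the dimension is unrestricted. Let $\sigma_i$ be the leverage scores of the feasible subspace and $\omega_i^2=\sigma_i(1-\sigma_i)$. If every function is $\mu$-strongly convex and $\kappa\mu$-smooth, then $N$ steps reduce the expected squared primal--dual distance, suitably weighted, by the minimax factor of exactly $(1-2/S)^N$, where $S=m+\sum_i\sqrt{1+\omega_i^2(\kappa-1)^2/\kappa}$. Without smoothness, the minimax squared primal distance is asymptotic to $(R\sum_i\omega_i/\mu N)^2$, where $R$ bounds the initial distance to a primal--dual solution. Explicit methods with importance sampling attain both rates. The lower bounds use a branching zero-chain and need no span assumption. They also show that any other sampling rule, adaptive or not, saves at most a factor of two in the number of steps, asymptotically in the ill-conditioned and nonsmooth regimes.
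\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:P}
\underset{x=(x_1,\dots,x_m)\in(\R^d)^m}{\text{minimize}}\quad \sum_{i=1}^m f_i(x_i)\qquad\text{subject to}\quad Px=x. \tag{$\mc P$}
\end{equation}
Each $f_i$ is closed, proper, and strongly convex. The known matrix $P\in\R^{m\times m}$ is an orthogonal projector that acts blockwise, $(Px)_i=\sum_jP_{ij}x_j$. One \emph{step} is one evaluation of the proximal operator of one $f_i$. The choice $P=\one\one^\top/m$ forces $x_1=\dots=x_m$ and gives finite-sum minimization. Other choices give resource allocation and network flow problems. We assume throughout that $m\ge2$ and that $P$ is \emph{indecomposable}: the graph with an edge $ij$ whenever $P_{ij}\ne0$ is connected. Otherwise \eqref{eq:P} separates into smaller problems.

For two nonsmooth functions of a common variable, Chari, Jang, Ryu, and A\c{c}\i kme\c{s}e \cite{chari} found the best leading constant in the $\mc O(1/N^2)$ rate of deterministic methods, and attained it with Fast Douglas--Rachford splitting (FDR). With many functions, deterministic methods are no longer the right benchmark. On finite sums, calling the functions in random order can save a factor of order $\sqrt m$ \cite{woodworth}. To our knowledge, the optimal randomized rates have been known only up to constant factors, and not as a function of the constraints. The difficulty is that a hard instance must be fixed before the order of the calls is drawn. We overcome it by replacing the usual chain of coordinates with a tree.

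\paragraph{Contributions.}
Define the leverage scores $\sigma_i=P_{ii}$, and put
\[
\omega_i=\sqrt{\sigma_i(1-\sigma_i)},\qquad \Omega=\sum_{i=1}^m\omega_i .
\]
The minimax statements below allow the dimension $d$ to be arbitrarily large.

First, let every $f_i$ be $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$. Measure the error of a primal--dual pair by $\|x-x^\star\|^2+\|u-u^\star\|^2/(\mu L)$. Over all methods that sample the indices i.i.d.\ from a distribution of their choice, the best worst-case ratio of expected final error to initial error equals, for every $N$,
\begin{equation}\label{eq:main}
\Big(1-\frac2S\Big)^N,\qquad S=m+\sum_{i=1}^m\sqrt{1+\omega_i^2\frac{(\kappa-1)^2}{\kappa}}.
\end{equation}
For finite sums, $S=m+\sqrt{m^2+(m-1)(\kappa-1)^2/\kappa}$. We also solve finite sums with unequal $\mu_i$ and $L_i$, and identify the unique optimal sampling distribution.

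Second, let the $f_i$ be $\mu$-strongly convex and possibly nonsmooth, with $\|x^0-x^\star\|^2+\|u^0-u^\star\|^2\le R^2$. With the best fixed sampling distribution, the minimax value of $\E\|x^N-x^\star\|^2$ is
\[
(1+o(1))\,\frac{\Omega^2R^2}{\mu^2N^2}\qquad(N\to\infty).
\]

Third, we bound all randomized methods, including those that reshuffle or choose indices adaptively. In the smooth case they need at least $\frac14(S-2m)\log(1/\varepsilon)$ steps to reduce the error by a factor $\varepsilon$, whereas $\lceil\frac12S\log(1/\varepsilon)\rceil$ i.i.d.\ steps suffice. In the nonsmooth case their error is at least $(\frac14-o(1))\Omega^2R^2/(\mu N)^2$. For two functions of a common variable, this is the leading term attained by FDR. For $m\ge3$ we do not determine how much of this factor of two in $N$ can be gained.

\subsection{Notation and preliminaries}
We write $[m]=\{1,\dots,m\}$, and $e_i$ for the standard basis of $\R^m$. For $a\in\R^m$ and $\zeta\in\R^d$, let $a\otimes\zeta=(a_1\zeta,\dots,a_m\zeta)$. Subscripts denote blocks and superscripts denote iterates. The indicator function of a set $C$ is $\delta_C$. For closed, convex, proper $h$ and $\gamma>0$, the point $\prox_{\gamma h}(\zeta)$ is the unique $y$ with $\zeta\in y+\gamma\partial h(y)$.

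A \emph{primal--dual pair} for \eqref{eq:P} is a pair $(x,u)$ with $Px=x$ and $Pu=0$. It is a \emph{solution}, written $(x^\star,u^\star)$, if $u_i\in\partial f_i(x_i)$ for all $i$. Since $P^2=P$, we have $\omega_i^2=\sum_{j\ne i}P_{ij}^2$. Indecomposability therefore gives $0<\sigma_i<1$.

We treat the smooth case through the problem
\begin{equation}\label{eq:Q}
\underset{y\in(\R^d)^m}{\text{minimize}}\quad \frac12\|y\|_H^2+\sum_{i=1}^mh_i(y_i), \tag{$\mc Q$}
\end{equation}
where $H\in\R^{m\times m}$ is known, symmetric, and positive definite, $\|y\|_H^2=\langle y,Hy\rangle$, and the $h_i$ are closed, convex, and proper. Its unique solution is characterized by $-(Hy^\star)_i\in\partial h_i(y_i^\star)$ for all $i$. Put
\begin{equation}\label{eq:params}
\chi_i=\sqrt{H_{ii}(H^{-1})_{ii}},\qquad
\gamma_i=\sqrt{\frac{(H^{-1})_{ii}}{H_{ii}}},\qquad
s_i=1+\chi_i,\qquad S=\sum_{i=1}^ms_i .
\end{equation}
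The Cauchy--Schwarz inequality gives $\chi_i\ge1$.

The next lemma uses the shift-and-conjugate transformation of smooth convex interpolation \cite{thg}. Given $0<\mu_i<L_i<\infty$, let $\mathsf M=\mathrm{diag}(\mu_i)$, $\mathsf L=\mathrm{diag}(L_i)$, and $\mathsf D=(\mathsf L-\mathsf M)^{1/2}$. Let the columns of $U$ be a basis of the range of $P$, and put $\Pi_W=U(U^\top WU)^{-1}U^\top$.

\begin{lemma}\label{lem:reduction}
The substitution
\[
y=\mathsf D^{-1}(\mathsf Lx-u),\qquad z=\mathsf D^{-1}(u-\mathsf Mx)
\]
identifies the instances of \eqref{eq:P} with $\mu_i$-strongly convex, $L_i$-smooth $f_i$ and the instances of \eqref{eq:Q} with
\[
H=I-\mathsf D\Pi_{\mathsf L}\mathsf D,\qquad H^{-1}=I+\mathsf D\Pi_{\mathsf M}\mathsf D .
\]
Primal--dual pairs correspond to pairs with $z=-Hy$, and solutions correspond to solutions. Proximal calls to $f_i$ are equivalent to proximal calls to $h_i$ with stepsizes in $(1,L_i/\mu_i)$, and this interval contains $\gamma_i$.
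\end{lemma}

\begin{proof}
A closed, proper, $\mu_i$-strongly convex $f_i$ is $L_i$-smooth exactly when
\[
\psi_i=\Big(f_i-\frac{\mu_i}2\|\cdot\|^2\Big)^*-\frac{\|\cdot\|^2}{2(L_i-\mu_i)}
\]
is convex, and every closed, convex, proper $\psi_i$ arises this way. Set $h_i=\psi_i^*(\cdot/\mathsf D_{ii})$. Then $u_i=\nabla f_i(x_i)$ if and only if $z_i\in\partial h_i(y_i)$.

We have $y+z=\mathsf Dx$. For a primal--dual pair, $U^\top u=0$ gives $x=\Pi_{\mathsf L}\mathsf Dy=-\Pi_{\mathsf M}\mathsf Dz$. Thus $y$ determines the pair, and by a dimension count every $y$ occurs. Substituting the two expressions for $x$ into $y+z=\mathsf Dx$ gives $z=-Hy$ and the formula for $H^{-1}$. In particular, $H\succ0$.

A call to $\prox_{\gamma h_i}$ finds the point of the graph with a prescribed value of
\[
\mathsf D_{ii}(y_i+\gamma z_i)=(L_i-\gamma\mu_i)x_i+(\gamma-1)u_i .
\]
For $1<\gamma<L_i/\mu_i$, this is a call to $\prox_{tf_i}$ with $t=(\gamma-1)/(L_i-\gamma\mu_i)$, and $t$ ranges over $(0,\infty)$. Finally, $L_i(\Pi_{\mathsf L})_{ii}$ and $\mu_i(\Pi_{\mathsf M})_{ii}$ are diagonal entries of orthogonal projectors. They lie in $(0,1)$ because $e_i$ is in neither the range nor the kernel of $P$. Hence $\mu_i/L_i<H_{ii}<1<(H^{-1})_{ii}<L_i/\mu_i$, and so $1<\gamma_i<L_i/\mu_i$.
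\end{proof}

\subsection{Sampling rules and performance measures}
An \emph{$N$-step method} knows the dimension, the matrix $P$ or $H$, the parameters of the function class, and the starting point. It draws a random seed. At step $k$ it chooses an index $i_k$, a stepsize, and a query point as measurable functions of the seed and the earlier answers. It then receives the corresponding proximal point. After $N$ steps it returns an estimate. Arithmetic and memory are unrestricted, and the functions are fixed before the seed is drawn.

We call $J=(i_1,\dots,i_N)$ the \emph{schedule}. Let $p$ be a probability vector with positive entries. A method \emph{samples from $p$} if $J$ depends only on the seed and has i.i.d.\ entries with law $p$. Such a method may know its whole schedule in advance.

For a class of instances and an error measure, define
\[
\mc R_N=\sup_{d}\ \inf_{\text{methods}}\ \sup_{\text{instances}}\ \E[\text{error}],
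\]
and define $\mc R_N(p)$ in the same way using only methods that sample from $p$. We use two settings.
\begin{itemize}
\item $\mc R^{H}$ refers to instances of \eqref{eq:Q} with $\|y^0-y^\star\|_H\le1$, and error $\|y^N-y^\star\|_H^2$.
\item $\mc R^{\mathrm{ns}}$ refers to instances of \eqref{eq:P} with $\mu$-strongly convex $f_i$ that have a solution within Euclidean distance $R$ of a given primal--dual pair $(x^0,u^0)$, and error $\|x^N-x^\star\|^2$.
\end{itemize}
Translating the functions and adding known linear terms does not change the information given by a step. In the lower bounds we may therefore start at zero.

\subsection{Prior works}
For smooth, strongly convex finite sums, Defazio's Point-SAGA \cite{defazio} needs $\mc O((m+\sqrt{m\kappa})\log(1/\varepsilon))$ proximal calls. Zhou, So, and Cheng \cite{zhou} improved its constant by shifting the objective. These are the closest predecessors of our methods, and for finite sums the main novelty here is the exact lower bound. Earlier lower bounds match the order of the rate. Lan and Zhou \cite{lan} treat gradient methods with i.i.d.\ sampling under a span condition. Woodworth and Srebro \cite{woodworth} allow proximal calls and arbitrary randomized methods, and Xie, Luo, and Zhang \cite{xie} sharpen the bound for incremental proximal methods.

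For \eqref{eq:Q}, the standard bound for Douglas--Rachford splitting \cite{giselsson} is of order $m\sqrt{\lambda_{\max}(H)/\lambda_{\min}(H)}$ block evaluations per constant reduction of the error. Bounds for accelerated coordinate methods with importance sampling \cite{lin,allenzhu} take the form $\sum_i\sqrt{H_{ii}/\lambda_{\min}(H)}$, or $\sum_i\sqrt{(H^{-1})_{ii}\lambda_{\max}(H)}$ on the dual problem. Each of these three quantities is at least $\sum_i\chi_i$, and Section~\ref{sec:explicit} gives an example where all three are larger by a factor of order $\sqrt m$. Agarwal et al.\ \cite{agarwal} combined leverage scores with acceleration for regression. Randomized $\mc O(1/N^2)$ rates for nonsmooth problems appear in \cite{spdhg,mishchenko}. Like ours, they use decreasing stepsizes of the kind introduced by Chambolle and Pock \cite{cp} and Davis and Yin \cite{dy}.

Exact minimax distance bounds are known for deterministic gradient methods \cite{drori,item}, with a composite extension in \cite{upadhyaya}. For two proximal oracles, see \cite{chari} and the optimized Peaceman--Rachford method of Brice\~no-Arias and Rold\'an \cite{briceno}. Our hard instances build on the overlapping two-coordinate blocks of the proximal zero-chain in \cite{chari}. We hide coordinates with a random rotation and a small slack, following \cite{woodworth}. The entrywise product of $H$ and $H^{-1}$, which supplies our branching weights, is known as the relative gain array \cite{johnson}.

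\section{Randomized Bisector Splitting}
With the parameters \eqref{eq:params}, define the directions
\[
a^i=\frac1{s_i}\Big(e_i+\frac1{\gamma_i}H^{-1}e_i\Big)\in\R^m .
\]
Randomized Bisector Splitting (RBS) for \eqref{eq:Q} repeats the following step with independent draws:
\begin{equation}\label{eq:RBS}
\begin{aligned}
&\text{draw } i \text{ with probability } s_i/S,\\
&\Delta=\prox_{\gamma_ih_i}\big(y^k_i-\gamma_i(Hy^k)_i\big)-y_i^k,\\
&y^{k+1}=y^k+a^i\otimes\Delta .
\end{aligned}\tag{RBS}
\end{equation}

\begin{theorem}\label{thm:upper}
For every $H\succ0$, all closed, convex, proper $h_i$, and every $N\ge0$, the iterates of \ref{eq:RBS} satisfy
\[
\E\|y^N-y^\star\|_H^2\le\Big(1-\frac2S\Big)^N\|y^0-y^\star\|_H^2 .
\]
\end{theorem}

\paragraph{Discussion.}
Coordinate descent moves along $e_i$, and dual coordinate ascent moves along $H^{-1}e_i$. The vectors $e_i$ and $H^{-1}e_i/\gamma_i$ have the same $H$-norm, so $a^i$ bisects these two directions. RBS moves along the bisector until the $i$-th optimality condition holds. It has no momentum variable and does not depend on $N$.

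Once $H^{-1}$ is known, a step takes $\mc O(md)$ arithmetic operations besides the proximal call. For finite sums, $H$ and $H^{-1}$ are rank-one perturbations of the identity. Storing the rank-one part of the iterate separately then reduces this to $\mc O(d)$.

\subsection{Proof of Theorem~\ref{thm:upper}}
Since $\gamma_iH_{ii}=(H^{-1})_{ii}/\gamma_i=\chi_i$, we have
\begin{equation}\label{eq:a}
a^i_i=1,\qquad (Ha^i)_i=\frac1{\gamma_i},\qquad \|a^i\|_H^2=\frac{2}{s_i\gamma_i}.
\end{equation}
Thus $y^{k+1}_i$ is the computed proximal point, and its optimality condition reads
\[
-(Hy^{k+1})_i=-(Hy^k)_i-\Delta/\gamma_i\in\partial h_i(y_i^{k+1}).
\]
Write $\tilde y=y^k-y^\star$, $\tilde y^+=y^{k+1}-y^\star$, and $M_i(y)=\langle y_i,(Hy)_i\rangle$. Monotonicity of $\partial h_i$ gives $M_i(\tilde y^+)\le0$. By \eqref{eq:a},
\begin{equation}\label{eq:step}
\begin{aligned}
\|\tilde y^+\|_H^2-\|\tilde y\|_H^2
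&=\frac2{s_i}\Big(\big\langle (H\tilde y)_i+\tilde y_i/\gamma_i,\Delta\big\rangle+\|\Delta\|^2/\gamma_i\Big)\\
&=\frac2{s_i}\big(M_i(\tilde y^+)-M_i(\tilde y)\big)\le-\frac2{s_i}M_i(\tilde y).
\end{aligned}
\end{equation}
Average over $i$ with weights $s_i/S$, use $\sum_iM_i(\tilde y)=\|\tilde y\|_H^2$, and iterate. \qed

\subsection{The nonsmooth case}
Now let the $f_i$ in \eqref{eq:P} be only $\mu$-strongly convex. Put $\theta_i=\sqrt{\sigma_i/(1-\sigma_i)}$ and $\nu=\mu\max_i\theta_i$, and define
\[
\alpha_0=1,\qquad \beta_k=\sqrt{\alpha_k^2+\nu^2}-\nu,\qquad \alpha_{k+1}=\sqrt{\alpha_k^2+2\mu\beta_k/\Omega}.
\]
Start from a primal--dual pair $(x^0,u^0)$. At iteration $k$, draw $i$ independently with probability $\omega_i/\Omega$. Let $\gamma>0$ solve $\theta_i^2(1+2\gamma\mu)=\alpha_{k+1}^2\gamma^2$, let $\tau=\beta_k\gamma/\theta_i$, and set
\begin{equation}\label{eq:ns}
\begin{aligned}
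\Delta&=\prox_{\gamma f_i}(x_i^k+\gamma u_i^k)-x_i^k,\\
x^{k+1}&=x^k+\frac{\tau}{\sigma_i}\,Pe_i\otimes\Delta,\qquad
u^{k+1}=u^k-\frac{\tau}{\gamma(1-\sigma_i)}\,(I-P)e_i\otimes\Delta .
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:upper-ns}
Let each $f_i$ be closed, proper, and $\mu$-strongly convex, and let $(x^\star,u^\star)$ be a primal--dual solution of \eqref{eq:P}. Then the iterates \eqref{eq:ns} satisfy
\[
\E\|x^N-x^\star\|^2\le\frac{\|x^0-x^\star\|^2+\|u^0-u^\star\|^2}{\alpha_N^2}
\]
for every $N$, and $\alpha_N\sim\mu N/\Omega$ as $N\to\infty$.
\end{theorem}

\begin{proof}
The number $b=\theta_i/\gamma$ satisfies
\[
b^2+2\nu b\ge b^2+2\mu\theta_ib=\alpha_{k+1}^2\ge\alpha_k^2=\beta_k^2+2\nu\beta_k .
\]
Hence $\tau=\beta_k/b\in(0,1]$.

Let $(\tilde x,\tilde u)=(x^k-x^\star,u^k-u^\star)$. Let $(\tilde x^+,\tilde u^+)$ be the error that the update would produce with $\tau$ replaced by $1$. Then $\tilde x_i^+=\tilde x_i+\Delta$ and $\tilde u_i^+=\tilde u_i-\Delta/\gamma$. Since $P\tilde x=\tilde x$ and $P\tilde u=0$,
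\[
\|\tilde x^+\|^2-\|\tilde x\|^2=\frac{\|\tilde x_i^+\|^2-\|\tilde x_i\|^2}{\sigma_i},\qquad
\|\tilde u^+\|^2-\|\tilde u\|^2=\frac{\|\tilde u_i^+\|^2-\|\tilde u_i\|^2}{1-\sigma_i}.
\]
This full step places the $i$-th block on the graph of $\partial f_i$, so $\langle\tilde x_i^+,\tilde u_i^+\rangle\ge\mu\|\tilde x_i^+\|^2$. Taking squared norms in $\tilde x_i^++\gamma\tilde u_i^+=\tilde x_i+\gamma\tilde u_i$ gives
\[
(1+2\gamma\mu)\big(\|\tilde x_i^+\|^2-\|\tilde x_i\|^2\big)+\gamma^2\big(\|\tilde u_i^+\|^2-\|\tilde u_i\|^2\big)
\le2\gamma\big(\langle\tilde x_i,\tilde u_i\rangle-\mu\|\tilde x_i\|^2\big).
\]
Let $V(x,u)=\alpha_{k+1}^2\|x\|^2+\|u\|^2$. After division by $\gamma^2(1-\sigma_i)$, the left side becomes $V(\tilde x^+,\tilde u^+)-V(\tilde x,\tilde u)$. Since $V$ is convex and $\tau/(\gamma(1-\sigma_i))=\beta_k/\omega_i$, the actual step satisfies
\[
V(x^{k+1}-x^\star,u^{k+1}-u^\star)\le V(\tilde x,\tilde u)+\frac{2\beta_k}{\omega_i}\big(\langle\tilde x_i,\tilde u_i\rangle-\mu\|\tilde x_i\|^2\big).
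\]
As $\langle\tilde x,\tilde u\rangle=0$, the expectation of the right side over $i$ is
\[
V(\tilde x,\tilde u)-\frac{2\mu\beta_k}{\Omega}\|\tilde x\|^2=\alpha_k^2\|\tilde x\|^2+\|\tilde u\|^2 .
\]
So $\E[\alpha_k^2\|x^k-x^\star\|^2+\|u^k-u^\star\|^2]$ is nonincreasing, which proves the bound. Finally, $\beta_k\ge\beta_0>0$ gives $\alpha_k\to\infty$. Hence $\beta_k/\alpha_k\to1$ and $\alpha_{k+1}-\alpha_k\to\mu/\Omega$.
\end{proof}

\section{Matching lower bounds}
The lower bound for \eqref{eq:Q} requires the sign condition
\begin{equation}\label{eq:SC}
H_{ij}(H^{-1})_{ij}<0\qquad\text{whenever } i\ne j\text{ and }H_{ij}\ne0 . \tag{SC}
\end{equation}
Section~\ref{sec:explicit} verifies it for the smooth problems of the introduction. It also holds when $H\succ0$ has nonpositive off-diagonal entries, since the Neumann series then shows that $H_{ij}<0$ implies $(H^{-1})_{ij}>0$. A graph Laplacian plus a positive diagonal matrix is one example.

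\begin{theorem}\label{thm:lower}
Let $H\succ0$ satisfy \eqref{eq:SC}, and let $N\ge1$.
\begin{enumerate}
\item[(a)] For every $p$,
\[
\mc R_N^H(p)\ge\Big(1-\frac{2S}{\sum_is_i^2/p_i}\Big)^N .
\]
Consequently $\min_p\mc R_N^H(p)=(1-2/S)^N$, and the only minimizer is $p_i=s_i/S$.
\item[(b)] If $H$ is not diagonal, then
\[
\mc R_N^H\ge\exp\Big(-\frac{4N}{\sum_i(\chi_i-1/\chi_i)}\Big)\ge\exp\Big(-\frac{4N}{S-2m}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower-ns}
Let $P$ be indecomposable, $m\ge2$, and $\mu,R>0$.
\begin{enumerate}
\item[(a)] For every fixed $p$,
\[
\liminf_{N\to\infty}N^2\mc R_N^{\mathrm{ns}}(p)\ge\Big(\frac{R\sum_i\omega_i^2/p_i}{\mu\Omega}\Big)^2\ge\frac{\Omega^2R^2}{\mu^2}.
\]
For $p_i=\omega_i/\Omega$, the limit exists and equals $\Omega^2R^2/\mu^2$.
\item[(b)] For arbitrary sampling rules, $\displaystyle\liminf_{N\to\infty}N^2\mc R_N^{\mathrm{ns}}\ge\frac{\Omega^2R^2}{4\mu^2}$.
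\end{enumerate}
\end{theorem}

We first construct convex sets whose projections reveal the vertices of a forest in a controlled way. We then express the part of the solution that stays hidden through a random walk. Each theorem follows from a choice of labels on the forest.

\subsection{A branching zero-chain}
A \emph{word} is a nonempty finite string over $[m]$ with no two equal adjacent letters. For a word $v$, let $|v|$ be its length, $t(v)$ its last letter, and $vj$ the result of appending $j$. We write $v\sqsubseteq J$ if $v$ is a subsequence of $J$, not necessarily contiguous.

A \emph{forest} is a finite set $\mc T$ of words that contains every nonempty prefix of each of its members. Labels $y(v),z(v)\in\R^m$ on $\mc T$ are \emph{admissible} if, for all $v\in\mc T$ and $j\ne t(v)$,
\begin{equation}\label{eq:adm}
\begin{cases}
y_j(v)z_j(v)+y_j(vj)z_j(vj)>0,&\text{if }vj\in\mc T,\\
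y_j(v)z_j(v)>0\ \text{ or }\ z_j(v)=0,&\text{if }vj\notin\mc T .
\end{cases}
\end{equation}
For each $i$, the forest is partitioned into \emph{$i$-blocks}. These are the sets $\{v,vi\}\cap\mc T$ for $v\in\mc T$ with $t(v)\ne i$, together with $\{i\}$ if the one-letter word $i$ belongs to $\mc T$.

Given orthonormal vectors $(\xi_v)_{v\in\mc T}$ in $\R^d$, define
\[
y^\star=\sum_vy(v)\otimes\xi_v,\qquad z^\star=\sum_vz(v)\otimes\xi_v,
\]
and
\[
C_i=\Big\{\zeta\in\R^d:\ \|\zeta\|\le\|y^\star\|,\quad
\sum_{v\in B}z_i(v)\langle\xi_v,\zeta\rangle\le\sum_{v\in B}y_i(v)z_i(v)\ \text{ for all $i$-blocks }B\Big\}.
\]
The point $y_i^\star$ lies in $C_i$, and every block constraint is active there. The normals of these constraints sum to $z_i^\star$. Hence
\begin{equation}\label{eq:normal}
z_i^\star\in\partial\delta_{C_i}(y_i^\star)\qquad\text{for all }i .
\end{equation}

\begin{lemma}\label{lem:forest}
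Fix $N$, a forest with admissible labels, and further labels $\phi(v)\in\R^m$. Let $d\ge2|\mc T|$, let $(\xi_v)$ be a uniformly random orthonormal family, and put $\phi^\star=\sum_v\phi(v)\otimes\xi_v$. Consider any method that makes $N$ projections onto the sets $C_i$ and returns $\hat\phi$. There is a random $J\in[m]^N$ such that
\[
\E\|\hat\phi-\phi^\star\|^2\ge\E\sum_{v\in\mc T,\ v\not\sqsubseteq J}\|\phi(v)\|^2-\mc O(d^{-1/2}).
\]
The implied constant depends only on $N$, the forest, and the labels. If the method samples from $p$, then $J$ has i.i.d.\ entries with law $p$.
\end{lemma}

\begin{proof}
Let $\mc T_k=\{v\in\mc T:v\sqsubseteq(i_1,\dots,i_k)\}$. We claim that $\mc T_k$ is a union of $i_k$-blocks. It is closed under prefixes. Moreover, if $v\in\mc T_k$ and $t(v)\ne i_k$, then $v\in\mc T_{k-1}$, so $vi_k\sqsubseteq(i_1,\dots,i_k)$. This proves the claim. Note also that $\mc T_k$ contains the block $\{i_k\}$ whenever that block exists.

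Run the method against a surrogate oracle. At step $k$, this oracle projects onto the larger set obtained from $C_{i_k}$ by deleting the constraints of all blocks outside $\mc T_k$. Let $J$ be the schedule of this run. Let $\mc F_k$ be the $\sigma$-field generated by the seed and $(\xi_v)_{v\in\mc T_k}$. The radius $\|y^\star\|$ is not random. By induction, the $k$-th query and the set $\mc T_k$ are determined by $\mc F_{k-1}$, and the $k$-th answer is determined by $\mc F_k$.

Thus the choice of which vectors to reveal next depends only on what is already revealed. Conditionally on $\mc F_k$, the remaining vectors are therefore a uniform orthonormal family in the orthogonal complement of the revealed ones. For $v\notin\mc T_k$ and any $\mc F_k$-measurable $\zeta$, this gives
\begin{equation}\label{eq:small}
\E\big[\langle\xi_v,\zeta\rangle^2\,\big|\,\mc F_k\big]\le\frac{2\|\zeta\|^2}{d}.
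\end{equation}

A deleted constraint involves only unrevealed vectors. By \eqref{eq:adm}, it is either trivial or has a fixed positive right side. Every answer has norm at most $\|y^\star\|$. By \eqref{eq:small}, Markov's inequality, and a union bound, all $N$ answers satisfy their deleted constraints with probability $1-\mc O(1/d)$. A projection onto a superset of $C_i$ that lands in $C_i$ is the projection onto $C_i$. On this event, the surrogate run and the true run coincide.

We may project $\hat\phi$ onto the ball about zero of radius $\|\phi^\star\|$. This radius is not random, and the projection does not increase the error. The errors are then bounded, so their expectations in the two runs differ by $\mc O(1/d)$. In the surrogate run,
\[
\|\hat\phi-\phi^\star\|^2\ge\sum_{v\notin\mc T_N}\sum_{i=1}^m\big(\langle\xi_v,\hat\phi_i\rangle-\phi_i(v)\big)^2,
\]
and $\hat\phi$ is $\mc F_N$-measurable. Expanding the squares and bounding the cross terms by \eqref{eq:small} finishes the proof.
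\end{proof}

For each method, some fixed family $(\xi_v)$ gives an expected error at least as large as this average. So Lemma~\ref{lem:forest} bounds the minimax error over instances that are fixed in advance.

\subsection{A walk driven by the schedule}
Let $c_{ij}=c_{ji}\ge0$ and $c_{ii}=0$, and put $w_i=\sum_jc_{ij}$. A \emph{walker} lives on the sites with $w_i>0$, which we assume to exist. At step $k$ it stays where it is, unless its site is $i_k$. In that case it pays a toll $r_{i_k}>0$ and moves to $j$ with probability $c_{i_kj}/w_{i_k}$. Let $Z$ be the total toll paid in $N$ steps.

The successive sites of the walker form its \emph{itinerary}, which we draw in advance and independently of the schedule. The walker matches its itinerary greedily against $J$. Therefore
\begin{equation}\label{eq:greedy}
\text{the itinerary's prefix of length $n$ is a subsequence of $J$}
\iff\text{at least $n$ moves occur.}
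\end{equation}
The next lemma limits how fast any schedule can move the walker. Its factor of two parallels the classical comparison of the Gauss--Seidel and Jacobi iterations \cite{varga}.

\begin{lemma}\label{lem:walk}
Start the walker at $i$ with probability proportional to $w_ir_i$. For every fixed $J\in[m]^N$,
\[
\E Z\le\frac{2N\max_iw_ir_i^2}{\sum_iw_ir_i}.
\]
If the graph of positive weights is connected, then $\mathrm{Var}\,Z=\mc O(N)$ uniformly in $J$.
\end{lemma}

\begin{proof}
Steps with $w_{i_k}=0$ have no effect and can be dropped. Let $\ell^k_i$ be the expected toll still to be paid by a walker at $i$ after step $k$. Then $\ell^N=0$, and $\ell^{k-1}$ differs from $\ell^k$ only in coordinate $i=i_k$, where
\[
\ell_i^{k-1}=r_i+\frac1{w_i}\sum_jc_{ij}\ell_j^k .
\]
This update is exact maximization, in coordinate $i$, of
\[
\Psi(\ell)=\sum_iw_ir_i\ell_i-\frac12\sum_{i<j}c_{ij}(\ell_i-\ell_j)^2 .
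\]
Let $g_k=\ell^{k-1}_{i_k}-\ell^k_{i_k}$. The update increases $\Psi$ by $w_{i_k}g_k^2/2$. Put $\Lambda=\sum_iw_ir_i\ell_i^0$. The Cauchy--Schwarz inequality and $\Psi(\ell^0)\le\Lambda$ give
\[
\Lambda^2=\Big(\sum_kw_{i_k}r_{i_k}g_k\Big)^2\le\Big(\sum_kw_{i_k}r_{i_k}^2\Big)\,2\Psi(\ell^0)\le2\Lambda N\max_iw_ir_i^2 .
\]
Since $\E Z=\Lambda/\sum_iw_ir_i$, the first claim follows.

The partial derivatives of $\Psi$ always sum to $\sum_iw_ir_i$, and they are nonnegative at $0$. They stay nonnegative, because an update raises one coordinate until its derivative vanishes, and this can only raise the other derivatives. Hence the graph Laplacian of $\ell^k$ is bounded independently of $k$, $N$, and $J$. On a connected graph, the same is then true of $\max_{i,j}|\ell_i^k-\ell_j^k|$.

Let $X_k$ be the walker's site after step $k$. The toll paid through step $k$, plus $\ell^k_{X_k}$, is a martingale with final value $Z$. By the preceding bound, its increments and its initial deviation from the mean are uniformly bounded. So $\mathrm{Var}\,Z=\mc O(N)$.
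\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{ss:lower}
For $i\ne j$, put $c_{ij}=-H_{ij}(H^{-1})_{ij}$. By \eqref{eq:SC}, $c_{ij}\ge0$, with equality only if $H_{ij}=0$. The diagonal of $HH^{-1}=I$ gives
\[
w_i=\chi_i^2-1=s_i(s_i-2).
\]
We let the walker die. Whenever it is due to move from $i$, it dies with probability $2/s_i$ and goes to $j$ with probability $c_{ij}/s_i^2$. These probabilities sum to one, and they also make sense when $w_i=0$. Death counts as the last move, so the itinerary is almost surely a finite word. We choose the starting distribution later.

Let $q(v)$ be the probability that the itinerary begins with $v$. For $q(v)>0$ and $i=t(v)$, define
\[
y(v)=\sqrt{\gamma_iq(v)}\;a^i,\qquad z(v)=-Hy(v),\qquad\phi(v)=H^{1/2}y(v).
\]
For $j\ne i$ we have $a^i_j=(H^{-1})_{ij}/(s_i\gamma_i)$ and $(Ha^i)_j=H_{ij}/s_i$. Together with \eqref{eq:a}, this yields
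\begin{equation}\label{eq:labels}
y_i(v)z_i(v)=-q(v),\qquad y_j(v)z_j(v)=q(vj)\quad(j\ne i),\qquad\|\phi(v)\|^2=\frac{2q(v)}{s_i}.
\end{equation}
The last quantity is the probability that the itinerary equals $v$. By \eqref{eq:greedy}, for every fixed $J$,
\[
\sum_v\|\phi(v)\|^2=1,\qquad
\sum_{v\not\sqsubseteq J}\|\phi(v)\|^2=\Pr[\text{the walker survives }J].
\]

Now keep only the words of length at most $n$, and multiply all labels of $v$ by $(1-\eta)^{|v|}$, where $0<\eta<1$. The result is admissible. Indeed, if $q(vj)>0$, then \eqref{eq:adm} follows from \eqref{eq:labels}, because the negative term is damped more than the positive one. If $q(vj)=0$, then $H_{ij}=0$, so $z_j(v)=0$. For large $n$ and small $\eta$, these changes reduce $\sum_v\|\phi(v)\|^2$ by as little as we wish.

Take $h_i=\delta_{C_i}$, so that every proximal call is a projection. By \eqref{eq:normal} and $z^\star=-Hy^\star$, the point $y^\star$ solves \eqref{eq:Q}. Also $\|y^\star\|_H\le1$. Apply Lemma~\ref{lem:forest} with $\hat\phi=H^{1/2}y^N$. Let $d\to\infty$, and then let $n\to\infty$ and $\eta\to0$. It follows that $\mc R_N^H(p)$ is at least the survival probability under an i.i.d.\ schedule, and $\mc R_N^H$ is at least the smallest survival probability over all fixed schedules.

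\medskip\noindent\emph{Part (a).}
Under i.i.d.\ sampling, the walker's site is a killed Markov chain with transition matrix
\[
T_{ii}=1-p_i,\qquad T_{ij}=p_ic_{ij}/s_i^2\quad(j\ne i).
\]
Let $\rho$ be the spectral radius of $T$. By the Perron--Frobenius theorem, $T$ has a nonnegative left eigenvector for $\rho$. Normalize it and use it as the starting distribution. The survival probability is then $\rho^N$.

The matrix $T$ is self-adjoint for the weights $\pi_i=s_i^2/p_i$, and $(T\one)_i=1-2p_i/s_i$. The Rayleigh quotient of $\one$ gives
\[
\rho\ge\frac{\sum_i\pi_i(1-2p_i/s_i)}{\sum_i\pi_i}=1-\frac{2S}{\sum_is_i^2/p_i}.
\]
By the Cauchy--Schwarz inequality, $\sum_is_i^2/p_i\ge S^2$, with equality only for $p_i=s_i/S$. For that distribution, Theorem~\ref{thm:upper} supplies the matching upper bound.

\medskip\noindent\emph{Part (b).}
Since $H$ is not diagonal, some $w_i$ are positive. On those sites, use the tolls
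\[
r_i=-\log\Big(1-\frac2{s_i}\Big)=\log\frac{\chi_i+1}{\chi_i-1}
\]
and the starting distribution of Lemma~\ref{lem:walk}. The survival probability equals $\E e^{-Z}$, where $Z$ is the toll of the walker that never dies. By Jensen's inequality, it is at least $e^{-\E Z}$.

Since $w_i=1/\sinh^2(r_i/2)$, we have $w_ir_i^2\le4$. Since $r_i\ge2/\chi_i$, we have $w_ir_i\ge2(\chi_i-1/\chi_i)$. Sites with $w_i=0$ have $\chi_i=1$. Lemma~\ref{lem:walk} therefore gives $\E Z\le4N/\sum_i(\chi_i-1/\chi_i)$. The second inequality in (b) follows from $\chi_i-1/\chi_i\ge s_i-2$. \qed

\subsection{Proof of Theorem~\ref{thm:lower-ns}}
Use the walker with $c_{ij}=P_{ij}^2$ for $i\ne j$, so that $w_i=\omega_i^2$. Take tolls $r_i=1/\omega_i$ and starting probabilities $\omega_i/\Omega$.

Under i.i.d.\ sampling from $p$, the walker's site is an irreducible Markov chain with stationary distribution proportional to $\omega_i^2/p_i$. By the ergodic theorem, $Z/N$ converges in probability to
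\[
\lambda=\frac{\Omega}{\sum_i\omega_i^2/p_i}\le\frac1\Omega .
\]
For part (b), put $\lambda=2/\Omega$ instead. Lemma~\ref{lem:walk} gives $\E Z\le\lambda N$ and $\mathrm{Var}\,Z=\mc O(N)$ for every fixed schedule. Fix $\varepsilon>0$ and let $\bar A=1+(1+\varepsilon)\mu\lambda N$. In both cases,
\begin{equation}\label{eq:slow}
\Pr[\,1+\mu Z\le\bar A\,]\to1\qquad(N\to\infty),
\end{equation}
and in case (b) the convergence is uniform in the schedule.

\medskip\noindent\emph{The forest.}
Let $q(v)$ be the probability that the itinerary begins with $v$. For $v=v_1\cdots v_n$, define the levels
\[
A(v)=1+\mu\sum_{k<n}\frac1{\omega_{v_k}},\qquad A'(v)=A(v)+\frac{\mu}{\omega_{v_n}} .
\]
Thus $A(vj)=A'(v)$. Start with all one-letter words. Whenever $A(v)\le\bar A$, call $v$ \emph{interior} and add all its children $vj$ with $q(vj)>0$. The other words are \emph{leaves}. The increments $A'-A$ lie between $2\mu$ and $\mu/\min_i\omega_i$. So the forest is finite, almost every itinerary passes through exactly one leaf, and $A(v)=\bar A+\mc O(1)$ at the leaves.

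For $i=t(v)$, write $q,A,A'$ for their values at $v$, and set
\[
x(v)=\sqrt{b/\sigma_i}\;Pe_i,\qquad u(v)=-(\mu+g)\sqrt{b/\sigma_i}\;(I-P)e_i,
\]
where
\[
(b,g)=\Big(\frac{q}{\omega_iAA'},\ \frac{\sigma_iA}{\omega_i}\Big)\ \text{ at interior words},\qquad
(b,g)=\Big(\frac q{\mu A},\ 0\Big)\ \text{ at leaves}.
\]
Then $\|x(v)\|^2=b$. Put $y(v)=\phi(v)=x(v)$ and $z(v)=u(v)-\mu x(v)$. Direct substitution gives
\[
y_i(v)z_i(v)=-b\big((1-\sigma_i)g+\mu\big)=-\frac{q(v)}{A(v)},\qquad
y_j(v)z_j(v)=\frac{bg}{\sigma_i}P_{ij}^2\quad(j\ne i).
\]
At an interior word, the second expression equals $q(vj)/A(vj)$. For $j\ne i$, we have $z_j(v)=0$ if $v$ is a leaf or $P_{ij}=0$. As in Section~\ref{ss:lower}, multiplying the labels by $(1-\eta)^{|v|}$ makes them admissible. The forest is finite,so we may compute with $\eta=0$ and pass to the limit.

Take $f_i=\frac\mu2\|\cdot\|^2+\delta_{C_i}$. Each proximal call is the projection of a rescaled query onto $C_i$. By \eqref{eq:normal}, the vectors $x^\star=\sum_vx(v)\otimes\xi_v$ and $u^\star=\sum_vu(v)\otimes\xi_v$ form a primal--dual solution.

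\medskip\noindent\emph{The initial distance.}
At an interior word,
\[
\|x(v)\|^2=\frac q\mu\Big(\frac1A-\frac1{A'}\Big),\qquad
\|u(v)\|^2=b\Big(A+\frac{\mu(1-\sigma_i)}{\omega_i}\Big)^2\le\frac q\mu\Big(A'-A+\frac{(A'-A)^2}{A}\Big).
\]
At a leaf, $\|x(v)\|^2=q/(\mu A)$ and $\|u(v)\|^2=\mc O(q)$. A sum over the forest with weights $q(v)$ is the expectation of a sum along the itinerary. Telescoping along each itinerary gives
\[
\|x^\star\|^2=\frac1\mu,\qquad\|u^\star\|^2\le\frac{\bar A+\mc O(\log\bar A)}{\mu}.
\]

\medskip\noindent\emph{The hidden part.}
If $1+\mu Z\le\bar A$, then by \eqref{eq:greedy} the leaf on the itinerary is not a subsequence of the schedule. Counting only leaves and using \eqref{eq:slow}, the sum in Lemma~\ref{lem:forest} has expectation at least $(1-o(1))/(\mu\bar A)$.

Scale all labels so that $\|x^\star\|^2+\|u^\star\|^2=R^2$. This preserves admissibility. For each $N$, let $d\to\infty$ and then $\eta\to0$. The minimax error is at least
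\[
(1-o(1))\frac{R^2}{\bar A^2}=(1-o(1))\frac{R^2}{(1+\varepsilon)^2\mu^2\lambda^2N^2}.
\]
Letting $\varepsilon\to0$ proves both lower bounds. The equality in (a) follows from Theorem~\ref{thm:upper-ns}. \qed

\section{Explicit rates}\label{sec:explicit}
We now return to the smooth version of \eqref{eq:P}. For a primal--dual pair with errors $\tilde x=x-x^\star$ and $\tilde u=u-u^\star$, the substitution of Lemma~\ref{lem:reduction} turns $\|y-y^\star\|_H^2$ into
\[
\mc E(x,u)=\sum_{i=1}^m\frac{\langle L_i\tilde x_i-\tilde u_i,\ \mu_i\tilde x_i-\tilde u_i\rangle}{L_i-\mu_i}.
\]
With common parameters $\mu$ and $L$, this is a constant multiple of $\|\tilde x\|^2+\|\tilde u\|^2/(\mu L)$, because $\langle\tilde x,\tilde u\rangle=0$.

\begin{corollary}\label{cor:smooth}
Consider \eqref{eq:P} with $\mu_i$-strongly convex, $L_i$-smooth functions, $0<\mu_i<L_i<\infty$, in either of the following cases.
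\begin{enumerate}
\item[(i)] $P$ is any indecomposable projector, and $(\mu_i,L_i)=(\mu,\kappa\mu)$ for all $i$. Here
\[
\chi_i^2=1+\omega_i^2\frac{(\kappa-1)^2}{\kappa}.
\]
\item[(ii)] $P=\one\one^\top/m$, and the parameters are arbitrary. Here
\[
\chi_i^2=\Big(1-\frac{L_i-\mu_i}{\sum_jL_j}\Big)\Big(1+\frac{L_i-\mu_i}{\sum_j\mu_j}\Big).
\]
\end{enumerate}
Let $S=m+\sum_i\chi_i$, and consider instances with $\mc E(x^0,u^0)\le1$ in unrestricted dimension. For every $N\ge1$, the minimax value of $\E\,\mc E(x^N,u^N)$ over methods with i.i.d.\ sampling is $(1-2/S)^N$. RBS attains it, and $p_i=(1+\chi_i)/S$ is the only optimal distribution. Over all methods, the minimax value is at least $\exp(-4N/(S-2m))$.
\end{corollary}

\begin{proof}
In case (i), Lemma~\ref{lem:reduction} gives $H=I-(1-1/\kappa)P$ and $H^{-1}=I+(\kappa-1)P$. In case (ii), it gives $H=I-\mathsf D\one\one^\top\mathsf D/\sum_jL_j$ and $H^{-1}=I+\mathsf D\one\one^\top\mathsf D/\sum_j\mu_j$. In both cases $H$ is not diagonal, \eqref{eq:SC} holds, and $\chi_i$ has the stated value. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
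\end{proof}

\paragraph{Primal error and gradient calls.}
Measuring only $\|x^N-x^\star\|^2$ changes these bounds by factors independent of $N$. For the upper bound, $x$ is a linear function of $y$. For the lower bounds, use $\phi(v)=\mathsf D^{-1}(I-H)y(v)$ in Section~\ref{ss:lower}. Since $((I-H)a^i)_i=1-1/\gamma_i\ne0$, each $\|\phi(v)\|$ is at least a fixed positive multiple of $\|y(v)\|_H$. The lower bounds also hold if a step may evaluate $\nabla f_i$ instead of a proximal point, since that is a call to $\prox_{h_i}$.

\paragraph{A polynomial gain.}
Let $m=2n$, and constrain each of $x_{n+1},\dots,x_{2n}$ to equal the average of $x_1,\dots,x_n$. Half of the leverage scores are $1/m$, and the other half are $1-1/m$. For common parameters with $\kappa\ge m$, formula \eqref{eq:main} gives $S=\Theta(\sqrt{m\kappa})$. The three spectral bounds for Douglas--Rachford splitting and for accelerated primal and dual coordinate methods, listed in the introduction, are all of order $m\sqrt\kappa$ here.

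\paragraph{Two functions.}
The factor of two in parts (b) cannot be removed in general. Let $m=2$ in \eqref{eq:Q}, so that $\chi_1=\chi_2=\chi$, and run the RBS update with alternating indices. After a call to $i$ we have $M_i(\tilde y)\le0$, so the other index $j$ satisfies $M_j(\tilde y)\ge\|\tilde y\|_H^2$. By \eqref{eq:step}, every step after the first multiplies the squared error by at most $(\chi-1)/(\chi+1)$. As $\chi\to\infty$, this matches the exponent in Theorem~\ref{thm:lower}(b).

Likewise, the constraint $x_1=x_2$ has $\Omega=1$. Move all strong convexity into one function, which then has modulus $2\mu$, and run $N/2$ iterations of FDR. The guarantee of \cite{chari} is asymptotic to $R^2/(4\mu^2N^2)$, the bound in Theorem~\ref{thm:lower-ns}(b).

\section{Conclusion}
For strongly convex sums with common parameters and any indecomposable scalar linear coupling, the high-dimensional complexity of proximal splitting under i.i.d.\ sampling depends on the constraints only through their leverage scores. We found the minimax error exactly for every $N$ in the smooth case, and its leading term in the nonsmooth case. The upper and lower bounds meet because the directions along which the method moves are also the labels of the worst-case forest.

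Three questions remain open. For $m\ge3$, we do not know how much of the factor of two can be gained by reshuffling or adaptive sampling. Theorem~\ref{thm:upper} holds for every positive definite $H$, but we prove its optimality only under \eqref{eq:SC}. Finally, our forests can be exponentially large in $N$, and we do not know the smallest dimension in which the sharp bounds hold.

\end{document}
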